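# Essential Constraints in Linear and Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint is $k$-essential if its elimination lowers the optimal value once a suitable set of at most $k$ other constraints has been eliminated. We prove that a consistent linear optimization problem in $n$ real variables, ordinary or semi-infinite, has at most $\binom{n+k+1}{n}-1$ such constraints, and that this number is attained for all $n$ and $k$. A consistent ordinary linear program has a subsystem of at most this size which reproduces the value of every problem obtained by eliminating at most $k$ constraints. When these problems have unique solutions, twice as many constraints reproduce the solutions, also for slightly perturbed costs. For a fixed number $n$ of integer variables, the largest number of $k$-essential constraints has exact order $k^{n(n+1)/2}$, whereas the Doignon-Bell-Scarf theorem only provides the exponent $2^n-1$. The upper bound also yields a version of Doignon's theorem with tolerance.

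## 1. Introduction

Most of the constraints of a large optimization model have no influence on its optimal value. The best known reason is redundancy (Ref. 1). Another one was analyzed by Goberna, Jornet, and Molina (Ref. 2) for the problem

$$
\text{(P)}\quad \inf\ c'x,\qquad \text{s.t.}\quad a_t'x\ge b_t,\quad t\in T,
$$

where $x\in\mathbb R^n$ and $T$ is finite (linear programming, LP) or infinite (linear semi-infinite programming, LSIP). A constraint is *saturated* when it is binding at some optimal solution, and *strongly saturated* when it is binding at all of them. Proposition 4.1 and Corollary 4.1 in Ref. 2 show that a solvable problem keeps its value if one eliminates finitely many constraints, none of them strongly saturated.

Constraints which carry no information for P may become decisive when the model is revised. Ref. 2 deals with revisions of the cost vector. This paper deals with revisions which consist of withdrawing a few constraints, as happens when outliers are discarded or requirements are waived. We ask how many constraints must be stored in order to be prepared for any $k$ withdrawals.

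Given $S\subset T$, let $v(S)$ be the value of the problem with index set $S$. We say that $s\in T$ is *$k$-essential* if there exists $D\subset T$, with $|D|\le k$, such that

$$
v(T\setminus(D\cup\{s\}))<v(T\setminus D). \tag{1}
$$

By the result just quoted, $s$ is then strongly saturated in the relaxed problem $\mathrm P_D$, with index set $T\setminus D$, provided that $\mathrm P_D$ is solvable. We say that $K\subset T$ is *$k$-sufficient* if $v(K\setminus D)=v(T\setminus D)$ whenever $|D|\le k$. A $k$-sufficient set contains all the $k$-essential constraints.

For $k=0$ the answers are classical. A consistent LP problem is determined by $n$ of its constraints, and a consistent integer program by $2^n-1$ of them (Refs. 3-5). For general $k$, it is known that the relaxations of a nondegenerate LP problem have at most $\binom{n+k}{n}$ optimal bases (Ref. 6), so that $n\binom{n+k}{n}$ constraints suffice. Bounds of this kind extend to abstract optimization problems, the exponent of $k$ being the size of a basis (Refs. 7-8). For integer programs this exponent is $2^n-1$. It also appears in the Helly theorem with tolerance of Montejano and Oliveros (Ref. 9) when that theorem is transferred to integer points (Theorem 2.57 in Ref. 10).

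In Section 3 we show that the maximum number of $k$-essential constraints of a consistent problem in $n$ real variables is exactly

$$
N(n,k):=\binom{n+k+1}{n}-1 .
$$

No nondegeneracy, solvability, or constraint qualification is required. In Section 4 we assume that $T$ is finite and that the relaxed problems have unique solutions. Then $2N(n,k)$ constraints preserve these solutions for all costs close to $c$, and the factor 2 cannot be lowered.

Section 5 contains the main result. Let $I(n,k)$ be the maximum number of $k$-essential constraints when $x$ is restricted to $\mathbb Z^n$. We prove that there exist positive constants $\alpha_n$ and $\beta_n$, depending only on $n$, such that

$$
\alpha_n(k+1)^{n(n+1)/2}\le I(n,k)\le\beta_n(k+1)^{n(n+1)/2},\qquad k=0,1,2,\dots \tag{2}
$$

Thus integrality does raise the exponent, but only from $n$ to $n(n+1)/2$. The upper bound holds for arbitrary convex constraints, and it lowers the exponent in the theorem with tolerance for every $n\ge3$. Its source is a Helly-type statement (Lemma 5.3): if a polytope has a unique lattice point, lying on its boundary, then quadratically many of its inequalities exclude all the other points of a suitable sublattice.

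The counting lemma of Section 2 comes from the work of Frankl, Kalai, and Tuza (Refs. 11-13), and we claim no novelty for it. The recursion on flat lattice directions goes back to Lenstra (Ref. 14), and Lemma 5.1 is a variant of the quantitative Steinitz theorem of Ref. 15. A different situation in which the number $2^n$ disappears is the fractional Helly theorem for lattices (Ref. 16). The quantitative Doignon-Bell-Scarf theorem of Ref. 17 concerns $k$ feasible points rather than $k$ eliminated constraints.

## 2. Preliminaries

Given $S\subset T$, we denote by $F(S)$ and $F^*(S)$ the feasible set and the optimal set of the problem with index set $S$. We put $v(S)=+\infty$ if $F(S)=\emptyset$. Constraints are identified with their indices. Inequality (1) holds if and only if some $y\in F(T\setminus(D\cup\{s\}))$ satisfies $c'y<v(T\setminus D)$. Such a point is called a *witness* for $s$. It necessarily violates $s$, and $s\notin D$.

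We use the theorems of Helly and Carathéodory, and the theorem of Steinitz: a set which spans $\mathbb R^n$ as a convex cone has a subset of at most $2n$ elements with the same property (see Ref. 18). We also use John's theorem: every convex body in $\mathbb R^n$ has an affine image lying between the unit ball $B$ and $nB$ (see Ref. 19).

A linear functional is *integral* with respect to a lattice $\Lambda$ if it takes integer values on $\Lambda$. Khinchine's flatness theorem (see Ref. 19) asserts that a convex body without lattice points has width bounded by a function of the dimension along some nonzero integral functional. We need it in the following form.

**(F)** For every $n$ there exists $\omega\ge1$ with this property. If a convex set with nonempty interior, in a space of dimension between $1$ and $n$, contains $0$ and no other lattice point, then $|w|\le\omega$ on this set for some nonzero integral functional $w$.

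For bounded sets, (F) follows by applying the flatness theorem to a coset of $2\Lambda$ not containing $0$. Unbounded sets are handled by exhaustion, because only finitely many integral functionals are bounded by $\omega$ on a given ball.

Finally, a *skew $(h,k)$-system* is a sequence of pairs of sets $(A_i,B_i)$, $i=1,\dots,m$, such that $|A_i|\le h$, $|B_i|\le k$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\ne\emptyset$ for $i<j$. The skew version of Bollobás' theorem (Refs. 11-12) states that $m\le\binom{h+k}{k}$. We include the proof of the next consequence, which follows Tuza's argument (Ref. 13).

**Lemma 2.1.** Let $E$ be a finite, linearly ordered set. For each $s\in E$, let $A_s$ and $D_s$ be disjoint sets with $s\in A_s$, $|A_s|\le h$, and $|D_s|\le k$. If $A_s$ meets $D_u\cup\{u\}$ whenever $s$ comes before $u$, then $|E|\le N(h,k)$.

**Proof.** Select $s_1,s_2,\dots$, where $s_j$ is the first element of $E$ outside $A_{s_1}\cup\dots\cup A_{s_{j-1}}$, until $E$ is covered. The pairs $(A_{s_j},D_{s_j})$ form a skew $(h,k)$-system. So it suffices to prove that $|\bigcup_iA_i|\le N(h,k)$ in every such system. We use induction on $h$, the case $h=0$ being trivial.

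After discarding pairs without changing the union, each $A_i$ has an element $e_i$ which belongs to no other $A_j$. At most $\binom{h+k}{k}$ pairs remain. Let $\hat A_i=A_i\setminus\{e_i\}$, and let $J$ be a minimal set of indices for which the sets $\hat A_i$, $i\in J$, cover $\bigcup_i\hat A_i$. Each $\hat A_i$, $i\in J$, has an element $\hat e_i$ which belongs to no other $\hat A_j$, $j\in J$.

For $j\in J$, obtain $\hat B_j$ from $B_j$ by replacing each of its elements of the form $e_i$, $i\in J$, with $\hat e_i$. Since $e_j\notin B_j$, we have $\hat A_j\cap\hat B_j=\emptyset$. Let $i<j$ be in $J$, and take $e\in A_i\cap B_j$. Then $\hat A_i\cap\hat B_j$ contains $\hat e_i$ if $e=e_i$, and contains $e$ otherwise. Hence the pairs $(\hat A_i,\hat B_i)$, $i\in J$, form a skew $(h-1,k)$-system, and

$$
\Big|\bigcup_iA_i\Big|\le\binom{h+k}{k}+N(h-1,k)=N(h,k).\qquad\square
$$

## 3. Excess Information

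With Section 4 in mind, we allow lexicographic objectives. Given a linear mapping $\phi:\mathbb R^n\to\mathbb R^r$, we write $y\prec x$ if $\phi(y)$ is lexicographically smaller than $\phi(x)$.

**Lemma 3.1.** Let P be consistent, and let $E\subset T$. Assume that, for each $s\in E$, there exist $D_s\subset T$, with $|D_s|\le k$, and $y^s\in F(T\setminus(D_s\cup\{s\}))$ such that $y^s\prec x$ for all $x\in F(T\setminus D_s)$. Then $|E|\le N(n,k)$.

**Proof.** We can assume that $E$ is finite. Order it so that $\phi(y^s)$ is lexicographically nonincreasing. Let $Y_s$ be the convex hull of $y^s$ and the subsequent points $y^u$. No point of $Y_s$ has a larger image than $y^s$, so that $Y_s\cap F(T\setminus D_s)=\emptyset$.

Since $Y_s$ is compact, Helly's theorem provides at most $n+1$ sets with empty intersection among $Y_s$ and the solution sets of the constraints in $T\setminus D_s$. One of them is $Y_s$, because P is consistent. Thus there exists $A_s\subset T\setminus D_s$, with $|A_s|\le n$, such that $Y_s\cap F(A_s)=\emptyset$.

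The point $y^u$ violates only constraints in $D_u\cup\{u\}$. Hence $s\in A_s$, and $A_s$ meets $D_u\cup\{u\}$ for every $u$ after $s$. Lemma 2.1 applies. $\square$

Next we construct the extremal problems, which will also be building blocks in Section 5.

**Lemma 3.2.** For all $n\ge1$ and $k\ge0$, there exists an LP problem

$$
(\mathrm P(n,k))\quad\inf\ x_1,\qquad\text{s.t.}\quad x_1\ge\ell_t(x_2,\dots,x_n),\quad t\in T,
$$

where the functions $\ell_t$ are affine, with the following properties:

(i) It has $N(n,k)$ constraints, all of them $k$-essential.

(ii) Its relaxed problems with $|D|\le k$ are solvable and have $\binom{n+k}{k}$ different values.

**Proof.** For $n=1$, take the constraints $x_1\ge-j$, $j=0,\dots,k$. Constraint $j$ satisfies (1) with $D=\{0,\dots,j-1\}$.

Let $n\ge2$. We combine $\mathrm P^1=\mathrm P(n-1,k)$ and $\mathrm P^2=\mathrm P(n,k-1)$. In each of them, mark a witness for every constraint and an optimal solution of every relaxed problem covered by (ii). If $k=0$, let $\mathrm P^2$ have no constraints, and mark the origin. By stretching the last coordinate, we can assume that the coefficients of $x_n$ in the functions $\ell_t$ of $\mathrm P^2$ have absolute value at most $1/4$.

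The new problem has three kinds of constraints:

- (a) the constraint $x_1\ge-x_n$, with a new index $0$;
- (b) the constraints $x_1\ge2\ell_t(x_2,\dots,x_{n-1})+x_n$, one for each constraint $t$ of $\mathrm P^1$;
- (c) the constraints of $\mathrm P^2$, translated by the vector $-\lambda(1,0,\dots,0,2)'$.

The marked points of $\mathrm P^2$ are translated with its constraints. Each marked point $x$ of $\mathrm P^1$ is lifted to $(x,-x_1)$. The lifted point satisfies (a), and it satisfies a constraint (b) exactly when $x$ satisfies the original one.

The slack of a constraint (c) at a lifted point grows with $\lambda$ at a rate of at least $1/2$. The slack of a constraint (b) at a translated point grows at rate $1$. We fix $\lambda$ so large that all these slacks are positive and every translated point has a smaller first coordinate than every lifted point.

Let $|D|\le k$. Assume first that $0\notin D$. The sum of (a) and a constraint (b) is equivalent to the original constraint of $\mathrm P^1$. So $v(T\setminus D)$ is at least the value of the corresponding relaxation of $\mathrm P^1$, and the lifted solution attains this value. If $0\in D$, then at most $k-1$ constraints (c) are eliminated. The translated solution of the corresponding relaxation of $\mathrm P^2$ is feasible, and hence optimal. The number of different values is therefore

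$$
\binom{n-1+k}{k}+\binom{n+k-1}{k-1}=\binom{n+k}{k}.
$$

The lifted witnesses serve for the constraints (b), with the same sets $D$. The translated witnesses serve for the constraints (c), after adding $0$ to their sets $D$. The translate of a marked feasible point of $\mathrm P^2$ is a witness for (a), with $D=\emptyset$. The number of constraints is

$$
1+N(n-1,k)+N(n,k-1)=N(n,k).\qquad\square
$$

**Proposition 3.1.** A consistent linear optimization problem in $\mathbb R^n$, with an arbitrary index set, has at most $N(n,k)$ constraints which are $k$-essential. For all $n\ge1$ and $k\ge0$, the bound is attained by an LP problem.

**Proof.** Apply Lemma 3.1 with $\phi(x)=c'x$, and Lemma 3.2. $\square$

**Corollary 3.1.** Let P be consistent. Assume that, whenever $|D|\le k$, some finite subsystem of $\mathrm P_D$ has the same value as $\mathrm P_D$ (this always holds in LP). Then P has a $k$-sufficient set with at most $N(n,k)$ elements. This number cannot be lowered.

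**Proof.** For $|D|\le k$, let $S_D\subset T\setminus D$ be finite, with $v(S_D)=v(T\setminus D)$. Let $E_0=\emptyset$, and let $E_{j+1}$ be the union of $E_j$ and all the sets $S_D$ with $D\subset E_j$ and $|D|\le k$. These sets are finite.

Given $D\subset T$ with $|D|\le k$, there exists $j\in\{0,\dots,k\}$ such that $D$ misses $E_{j+1}\setminus E_j$. Then $S_{D\cap E_j}\subset E_{k+1}\setminus D$, so that

$$
v(E_{k+1}\setminus D)\ge v(T\setminus(D\cap E_j))\ge v(T\setminus D).
$$

Hence $E_{k+1}$ is $k$-sufficient. Let $K$ be a minimal $k$-sufficient subset of it. Every $s\in K$ is $k$-essential in the problem with index set $K$, and Proposition 3.1 gives $|K|\le N(n,k)$. The problem $\mathrm P(n,k)$ has no smaller $k$-sufficient set. $\square$

**Corollary 3.2.** Let $T$ be finite. Assume that each $\mathrm P_D$ with $|D|\le k$ has a unique optimal solution, at which exactly $n$ of its constraints are binding. Then at most $N(n,k)$ constraints are saturated in at least one of these problems.

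**Proof.** The gradients of the $n$ binding constraints of $\mathrm P_D$ form a basis, and uniqueness forces their multipliers to be positive. So the elimination of any of them lowers the value of $\mathrm P_D$. $\square$

The next example shows that the hypotheses of Proposition 3.1 and Corollary 3.1 are needed.

**Example 3.1.** Let $n=1$, $k=0$, and $c=1$. Both constraints of the inconsistent system $\{x\ge1,\ -x\ge0\}$ are essential, although $N(1,0)=1$. The consistent system $\{x\ge-1/r,\ r=1,2,\dots\}$ has no essential constraint, but it has no finite sufficient set either.

## 4. Stability

A $k$-sufficient set preserves values. It may enlarge the optimal sets, and so fail after an arbitrarily small perturbation of $c$. Under uniqueness, this can be prevented by doubling the number of constraints.

**Proposition 4.1.** Let $T$ be finite, and assume that each $\mathrm P_D$ with $|D|\le k$ has a unique optimal solution $x^D$. Then there exist $K\subset T$, with $|K|\le2N(n,k)$, and $\varepsilon>0$ with the following property. If $|D|\le k$ and $\|\tilde c-c\|<\varepsilon$, then $x^D$ is the unique minimizer of $\tilde c'x$ both on $F(K\setminus D)$ and on $F(T\setminus D)$.

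**Proof.** Let $K$ be a minimal subset of $T$ such that $F^*(K\setminus D)=\{x^D\}$ whenever $|D|\le k$. By minimality, for each $s\in K$ there exist $D_s$, with $|D_s|\le k$, and $y^s\in F(K\setminus(D_s\cup\{s\}))$ such that

$$
y^s\ne x^{D_s},\qquad c'y^s\le c'x^{D_s}. \tag{3}
$$

Consider the mappings $\phi^+(x)=(c'x,x)$ and $\phi^-(x)=(c'x,-x)$. For both of them, $x^{D_s}$ is the lexicographic minimum of $F(K\setminus D_s)$. By (3), $y^s\prec x^{D_s}$ for at least one of them. Two applications of Lemma 3.1 to the problem with index set $K$ give $|K|\le2N(n,k)$.

A unique solution of an LP problem is strongly unique, and so it remains the unique solution for all costs close to $c$ (see Section 5 in Ref. 2). We apply this to the finitely many problems with index sets $K\setminus D$. The conclusion follows from $x^D\in F(T\setminus D)\subset F(K\setminus D)$. $\square$

The factor 2 cannot be replaced by a smaller constant, whatever the value of $k$.

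**Example 4.1.** Repeat the construction of Lemma 3.2 with one change: for $k=0$ and $n\ge2$, use the $2n-2$ constraints

$$
x_1\ge x_i,\qquad x_1\ge-x_i,\qquad i=2,\dots,n.
$$

The origin is the unique optimal solution, and the elimination of any constraint destroys uniqueness. Witnesses are now understood in the weaker sense of (3), and they are lifted and translated as before.

The construction preserves the uniqueness of the solutions. This is clear if $0\in D$. If $0\notin D$, the first $n-1$ coordinates of an optimal solution are determined by $\mathrm P^1$. Some retained constraint of $\mathrm P^1$ is binding there, and the corresponding constraint (b), together with (a), forces $x_n=-x_1$.

So no proper subsystem preserves all the optimal sets. For $n\ge2$, the recursion gives

$$
N(n,k)+\binom{n+k-2}{k+1}
$$

constraints. For fixed $k$, the ratio of this number to $N(n,k)$ tends to $2$ as $n\to\infty$.

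## 5. Integrality

In this section $x$ is restricted to $\mathbb Z^n$ in the definitions of values, witnesses, and essential constraints. We put

$$
h_n=n(n+1)/2,\qquad\text{so that}\qquad h_n=h_{n-1}+n=h_{n-2}+(2n-1).
$$

The two recursions correspond to the two alternatives in Lemma 5.2 below.

**Lemma 5.1.** For every $n$ there exists $\gamma>0$ with the following property. Let $Q$ be an $n$-dimensional polytope in $\mathbb R^n$, described by finitely many inequalities, and distinguish one of them which is binding at some point of $Q$. Then this inequality and at most $2n-1$ others define a set whose width along any linear functional is at most $\gamma$ times that of $Q$.

**Proof.** The statement is affinely invariant, so we can assume that $B\subset Q\subset nB$. Write the inequalities as $p'x\le1$, $p\in S$, the distinguished one corresponding to $p_0$. Then

$$
S\subset B,\qquad n^{-1}B\subset\operatorname{conv}S,\qquad p_0\in S,\qquad\|p_0\|\ge1/n. \tag{4}
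$$

It suffices to find $r>0$, depending only on $n$, such that the convex hull of $p_0$ and at most $2n-1$ points of $S$ contains $rB$. The corresponding inequalities then define a subset of $r^{-1}B\subset r^{-1}Q$.

Assume that there is no such $r$. Take pairs $(S,p_0)$ which fail for $r=1,1/2,1/3,\dots$. A subsequence converges, with the sets converging in the Hausdorff metric, to a pair $(S,p_0)$ with $S$ compact and satisfying (4).

By Carathéodory's theorem, $-p_0$ is a positive combination of $j\ge1$ linearly independent points of $S$. Together with $p_0$, they span as a convex cone a subspace of dimension $j$. By Steinitz' theorem, the quotient space is spanned as a convex cone by the images of at most $2(n-j)$ points of $S$. Thus $0$ is an interior point of the convex hull of $p_0$ and at most $2n-j\le2n-1$ points of $S$. Approximating these points by points of the sets in the subsequence, we obtain convex hulls which contain a fixed ball centered at $0$. This is a contradiction. $\square$

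**Lemma 5.2.** For all integers $n\ge2$ and $q\ge1$, there exists $R$ with the following property. Let $\Lambda$ be a lattice in $\mathbb R^n$. Let $Q\ni0$ be an $n$-dimensional polytope, described by finitely many inequalities, one of which is $g(x)\ge0$ with $g$ linear and nonzero. Let $w$ be a nonzero integral functional with $|w|\le\omega$ on $Q$, let $H=\ker w$, and let $C\supset Q$ be convex.

(a) If $C$ misses one of the hyperplanes $w=1$ and $w=-1$, then $|w|<R$ at all points of $C$ which satisfy a certain set of at most $n$ inequalities of $Q$.

(b) Assume that $C$ meets both hyperplanes, that $C\cap H$ has nonempty interior in $H$, and that $C\cap H\cap q\Lambda=\{0\}$. Then there exists an integral functional $\hat w$, linearly independent of $w$, such that $g\ge0$ and at most $2n-1$ other inequalities of $Q$ imply $|w|<R$ and $|\hat w|<R$.

**Proof.** (a) Changing the sign of $w$ if necessary, we can assume that $C$ misses $w=-1$. Since $0\in C$, we have $w>-1$ on $C$. The inequalities of $Q$ have no common solution in the hyperplane $w=\omega+1$. By Helly's theorem in dimension $n-1$, the same is true for at most $n$ of them. Their solution set is convex and contains $0$, so that they imply $w<\omega+1$.

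(b) Apply (F) to $C\cap H$ and the lattice $q\Lambda\cap H$. We obtain a nonzero functional $\hat w$ on $H$, integral for $\Lambda\cap H$, such that $|\hat w|\le\rho:=q\omega$ on $C\cap H$. It extends to a functional on $\mathbb R^n$ which is integral for $\Lambda$.

Take $p^+,p^-\in C$ with $w(p^\pm)=\pm1$. Adding to $\hat w$ an integer multiple of $w$, we can assume that $|\hat w(p^+)|\le1$. The midpoint of $p^+$ and $p^-$ belongs to $C\cap H$, so that $|\hat w(p^-)|\le2\rho+1$.

Let $x\in Q$ and $\theta=|w(x)|\le\omega$. One of the points $(x+\theta p^\pm)/(1+\theta)$ belongs to $C\cap H$. Hence

$$
|\hat w(x)|\le(1+\omega)\rho+\omega(2\rho+1).
$$

So $w$ and $\hat w$ are bounded on $Q$ in terms of $n$ and $q$. The inequality $g\ge0$ is binding at $0\in Q$, and Lemma 5.1 completes the proof. $\square$

We say that two linear functionals $g$ and $f$ are *generic* for $\Lambda$ if neither vanishes at a nonzero point of $\Lambda$ and they are linearly independent on every plane spanned by vectors of $\Lambda$. This property is inherited by sublattices and by subspaces spanned by lattice vectors.

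**Lemma 5.3.** For every $n\ge1$ there exists a positive integer $q_n$ with the following property. Let $\Lambda$ be a lattice in $\mathbb R^n$, let $g$ and $f$ be generic, and let $S$ be a finite set of linear functionals. For $A\subset S$, put

$$
Q(A)=\{x\mid g(x)\ge0;\ p(x)\le1,\ p\in A\}.
$$

If $Q(S)$ is bounded and $Q(S)\cap\Lambda=\{0\}$, then the following statements hold:

(i) There exists $A\subset S$, with $|A|\le h_n$, such that $Q(A)\cap q_n\Lambda=\{0\}$.

(ii) There exist $\sigma\in\{1,-1\}$ and $A\subset S$, with $|A|\le h_n-1$, such that

$$
Q(A)\cap\{\sigma f\le0\}\cap q_n\Lambda=\{0\}.
$$

**Proof.** We use induction on $n$. In dimension zero, (i) holds trivially with $A=\emptyset$ and $q_0=1$. For $n=1$, take $q_1=1$. In (i), use one inequality which excludes the first lattice point with $g>0$. In (ii), take $A=\emptyset$, and choose $\sigma$ so that $\sigma f$ is a positive multiple of $g$.

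Let $n\ge2$. Let $R$ be given by Lemma 5.2 for $q=q_{n-1}$, and let $q_n\ge R$ be a multiple of $q_{n-1}$. An integral functional whose absolute value at a point of $q_n\Lambda$ is less than $R$ vanishes at this point. By (F), there exists a nonzero integral functional $w$ with $|w|\le\omega$ on $Q(S)$. Let $H=\ker w$.

(i) Statement (i) in $H$ gives $A^0\subset S$, with $|A^0|\le h_{n-1}$, such that $Q(A^0)\cap H\cap q_{n-1}\Lambda=\{0\}$. Apply Lemma 5.2 with $Q=Q(S)$ and $C=Q(A^0)$. Observe that $C\cap H$ has nonempty interior in $H$.

In case (a), add to $A^0$ the $n$ inequalities obtained. They confine the remaining points of $q_n\Lambda$ to $H$. So $h_{n-1}+n=h_n$ inequalities suffice.

In case (b), the $2n-1$ inequalities obtained, together with $g\ge0$, confine the points of $q_n\Lambda$ to $L=H\cap\ker\hat w$. This subspace has dimension $n-2$ and is spanned by lattice vectors. Add the inequalities provided by (i) in $L$. The total is at most $2n-1+h_{n-2}=h_n$.

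(ii) Statement (ii) in $H$ gives a sign $\sigma$ and a set $A^0$ with $|A^0|\le h_{n-1}-1$. Apply Lemma 5.2 with

$$
Q=Q(S)\cap\{\sigma f\le0\},\qquad C=Q(A^0)\cap\{\sigma f\le0\}.
$$

The polytope $Q$ has dimension $n$ because $g$ and $f$ are linearly independent. In case (a) we conclude as before, with at most $h_{n-1}-1+n=h_n-1$ elements of $S$.

If $n=2$, case (a) always occurs. Indeed, $A^0=\emptyset$, so that $C$ is a pointed cone with $C\cap H=\{0\}$. If it contained points $p^\pm$ with $w(p^\pm)=\pm1$, then $p^++p^-=0$, which is impossible.

Assume now that $n\ge3$ and that $C$ meets both hyperplanes. Since $g$ and $f$ are linearly independent on $H$, the set $C\cap H$ has nonempty interior in $H$, and case (b) applies. We obtain at most $2n-1$ inequalities of $Q$ which, together with $g\ge0$, confine the points of $q_n\Lambda$ to a subspace $L$ of dimension $n-2\ge1$. There are two possibilities.

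- One of these inequalities is $\sigma f\le0$. Then at most $2n-2$ of them come from $S$. We keep $\sigma$ and add the inequalities provided by (i) in $L$.
- All of them come from $S$. Then the confinement does not depend on $\sigma$. We add the inequalities provided by (ii) in $L$, and adopt the sign obtained there.

In both cases, at most $h_{n-2}+2n-2=h_n-1$ elements of $S$ are used. $\square$

**Proposition 5.1.** Let $C_t\subset\mathbb R^n$, $t\in T$, be an arbitrary family of convex sets. The problem

$$
\inf\ c'x,\qquad\text{s.t.}\quad x\in C_t,\quad t\in T,\qquad x\in\mathbb Z^n,
$$

whether consistent or not, has at most $2q_n^{2n}N(h_n,k)$ constraints which are $k$-essential.

**Proof.** Let $E$ be a finite set of $k$-essential constraints. For each $s\in E$, choose a set $D_s$ and a witness. Let $X$ be the set of integer points of a box containing all these witnesses. Let $f$ be a linear functional with rationally independent coefficients, so close to $c$ that $c'x<c'y$ implies $f(x)<f(y)$ for $x,y\in X$. Let $y^s$ minimize $f$ among the points of $X$ which satisfy all the constraints outside $D_s\cup\{s\}$. Its cost does not exceed that of the chosen witness, so that $y^s\notin C_s$.

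Write $q=q_n$. We claim that, for each $s\in E$, there exist a sign $\sigma_s$ and a set $A_s\subset T\setminus D_s$, with $s\in A_s$ and $|A_s|\le h_n$, such that

$$
x\in X,\quad x-y^s\in q^2\mathbb Z^n,\quad\sigma_sf(x)\le\sigma_sf(y^s)\quad\Longrightarrow\quad x\notin\bigcap_{t\in A_s}C_t. \tag{5}
$$

To prove the claim, translate $y^s$ to the origin. Since $0\notin\operatorname{conv}(X\cap C_s)$, the linear functionals which are positive on $X\cap C_s$ form a nonempty open set. Choose $g$ in this set so that $g$ and $f$ are generic for $\mathbb Z^n$. This only requires avoiding countably many proper subspaces.

Let $S$ consist of the following inequalities, each written in the form $p(x)\le1$:

- the inequalities of a slightly larger box, whose set of integer points is still $X$;
- for each $u\in X$ with $f(u)<0$, an inequality which is violated by $u$ and strictly satisfied on $X\cap C_t$, where $t\notin D_s\cup\{s\}$ is a constraint violated by $u$; we call $t$ the *label* of this inequality, and note that $0\in X\cap C_t$;
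- the inequality $f(x)\le\varepsilon$, where $\varepsilon>0$ is smaller than all the positive values of $f$ on $X$.

Then $Q(S)$ is bounded and $Q(S)\cap\mathbb Z^n=\{0\}$. Apply Lemma 5.3(i). If the resulting subsystem contains $f\le\varepsilon$, remove this inequality from it and put $\sigma_s=1$. Otherwise, $S$ without $f\le\varepsilon$ satisfies the hypotheses of Lemma 5.3 for the lattice $q\mathbb Z^n$, and we apply (ii). Either way, we obtain a sign $\sigma_s$ and a set $A$ of at most $h_n-1$ inequalities of the first two kinds such that

$$
Q(A)\cap\{\sigma_sf\le0\}\cap q^2\mathbb Z^n=\{0\}.
$$

Let $A_s$ consist of $s$ and the labels occurring in $A$. Let $x$ satisfy the hypotheses of (5). If $g(x)\le0$, then $x\notin C_s$. Otherwise $x\ne0$, and $x$ violates an inequality of $A$. This inequality is not one of the box, so it has a label $t$, and $x\notin C_t$. The claim is proved.

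Split $E$ into at most $2q^{2n}$ classes, according to $\sigma_s$ and the residue of $y^s$ modulo $q^2$. Order each class so that $\sigma_sf(y^s)$ is nonincreasing. If $s$ comes before $u$, then $y^u$ violates a constraint of $A_s$ by (5), so that $A_s$ meets $D_u\cup\{u\}$. By Lemma 2.1, each class has at most $N(h_n,k)$ elements. $\square$

We now show that the exponent is attained. The construction places about $k^n$ copies of an $(n-1)$-dimensional problem in parallel lattice hyperplanes. Each copy can be made to govern the optimum by eliminating at most $2k$ constraints.

**Proposition 5.2.** For all $n\ge1$ and $k\ge0$, there exists a consistent integer linear program in $n$ variables, with finitely many constraints and integer data, in which at least

$$
m_n:=\prod_{j=1}^n(k+1)\binom{j-1+k}{k}
$$

constraints are $(2n-1)k$-essential.

**Proof.** By induction on $n$, we construct a lattice in $\mathbb R^n$, ordered lexicographically with respect to some basis, and a finite linear system with two properties:

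(A) Some vector $e$ satisfies $a_t'e>0$ for all $t$.

(B) For at least $m_n$ constraints $s$, there exist a set $D_s$, with $|D_s|\le(2n-1)k$, and a lattice point which satisfies all the constraints outside $D_s\cup\{s\}$ and precedes every lattice point satisfying all the constraints outside $D_s$. We call this point a witness.

For $n=1$, take $\mathbb Z$ and $\mathrm P(1,k)$. Let $n\ge2$, and write the points of $\mathbb R^n$ as $(z,\zeta)$, with $z\in\mathbb R^{n-1}$. The new system has three kinds of constraints.

*Walls.* These are the constraints of $\mathrm P(n-1,k)$, imposed on $z$. Let $v_1,\dots,v_M$, where $M=\binom{n-1+k}{k}$, be the different values in Lemma 3.2(ii). After a translation, they are all positive. For each $i$, fix a set $W_i$ of at most $k$ walls whose elimination gives the value $v_i$, and a corresponding optimal solution $z^i$.

Let $\lambda$ be large. For $1\le i\le M$ and $0\le j\le k$, define the *center* $(z^{ij},\zeta_{ij})$ by

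$$
\zeta_{ij}=\lceil\lambda^{v_i}\rceil+j+1,\qquad z^{ij}=z^i+(\log_\lambda\zeta_{ij}-v_i)(1,0,\dots,0)'.
$$

The integers $\zeta_{ij}$ are all different for large $\lambda$. Moreover,

$$
z_1^{ij}=\log_\lambda\zeta_{ij},\qquad0<z_1^{ij}-v_i\le\frac{k+2}{\lambda^{v_i}\ln\lambda}. \tag{6}
$$

In particular, this center strictly satisfies all the walls outside $W_i$.

*Floors.* The floor $(i,j)$ is the constraint

$$
\zeta\ge\zeta_{ij}-\tfrac12+\lambda^{v_i}\sqrt{\ln\lambda}\,(z_1-v_i). \tag{7}
$$

For large $\lambda$, the center $(i,j)$ strictly satisfies every floor $(l,r)$, except possibly those with $l=i$ and $r>j$. To see this, evaluate the right-hand side of the floor $(l,r)$ at that center.

- If $l=i$ and $r\le j$, it is at most $\zeta_{ij}-\frac12+(k+2)/\sqrt{\ln\lambda}$, by (6).
- If $v_l>v_i$, it is eventually negative.
- If $v_l<v_i$, it is $O(\lambda^{v_l}\sqrt{\ln\lambda})=o(\zeta_{ij})$.

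We fix such a $\lambda$.

*Copies.* Take the $(n-1)$-dimensional system given by the induction hypothesis, in coordinates where the vector in (A) is $(-1,0,\dots,0)'$. Its constraints can be written as $-z_1+\sum_{r\ge2}\mu_{ur}z_r+\nu_u\ge0$. Apply the mapping

$$
z\mapsto(\delta^2z_1,\delta z_2,\dots,\delta z_{n-1}),\qquad\delta>0,
$$

to the system, its ordered lattice, and its witnesses. We obtain a lattice $\Lambda_\delta$, witnesses $y^u$, and constraints

$$
\psi_u(z):=-z_1+\delta\sum_{r\ge2}\mu_{ur}z_r+\delta^2\nu_u\ge0.
$$

As $\delta\to0$, the witnesses tend to $0$, and $\psi_u(z)\to-z_1$ uniformly on bounded sets. We can also choose points $\bar z^{ij}\in\Lambda_\delta$ tending to $z^{ij}$. For all $i$, $j$, and $u$, we introduce the constraint

$$
\psi_u(z-\bar z^{ij})+\frac{\zeta-\zeta_{ij}}{\zeta_{ij}\ln\lambda}\ge0, \tag{8}
$$

called the copy $(i,j,u)$. The new lattice is $\Lambda_\delta\times\mathbb Z$, ordered first by $\zeta$ and then by the order of $\Lambda_\delta$. Property (A) holds for $e=(1,0,\dots,0,\tau)'$ with $\tau$ large.

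Let $u$ be one of the $m_{n-1}$ constraints in (B). We claim that, for small $\delta$, the point $y=(\bar z^{ij}+y^u,\zeta_{ij})$ is a witness for the copy $(i,j,u)$. The corresponding set $D$ consists of the walls in $W_i$, the floors $(i,r)$ with $r>j$, and the copies $(i,j,t)$ with $t\in D_u$. It has at most $2k+(2n-3)k=(2n-1)k$ elements.

As $\delta\to0$, the point $y$ tends to the center $(i,j)$. So, for small $\delta$, it satisfies all the walls and floors outside $D$. It satisfies the copies $(i,j,t)$ with $t\notin D_u\cup\{u\}$ by the induction hypothesis. If $(l,r)\ne(i,j)$, then by (6) the left-hand side of a copy $(l,r,t)$ at $y$ tends to

$$
\frac1{\ln\lambda}\Big(\frac{\zeta_{ij}}{\zeta_{lr}}-1-\ln\frac{\zeta_{ij}}{\zeta_{lr}}\Big)>0,
$$

so that $y$ satisfies these copies as well.

Now let $(z,\zeta)$ be a lattice point which satisfies all the constraints outside $D$. The walls give $z_1\ge v_i$. Then (7) and the integrality of $\zeta$ give $\zeta\ge\zeta_{ij}$. If equality holds, (8) shows that $z-\bar z^{ij}$ satisfies all the constraints $\psi_t\ge0$ with $t\notin D_u$, so that $y^u$ precedes it. In either case $y$ precedes $(z,\zeta)$. This proves (B), with $M(k+1)m_{n-1}=m_n$ constraints.

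Finally, choose coordinates in which the lattice is $\mathbb Z^n$ with its lexicographic order. By (A), the system has an integer solution. Add the constraints of an integer box containing this solution and all the witnesses. On the integer points of the box, the lexicographic order is induced by an integer cost vector, and each inequality is equivalent to one with integer coefficients. Then (B) becomes (1). $\square$

**Corollary 5.1.** The estimate (2) holds for all $n\ge1$. Moreover, every integer program in $n$ variables with finitely many constraints has a $k$-sufficient set with at most $\beta_n(k+1)^{n(n+1)/2}$ elements, and the exponent cannot be lowered.

**Proof.** The upper bound follows from Proposition 5.1, since $N(h_n,k)$ is a polynomial of degree $h_n$ in $k$. For the lower bound, observe that

$$
m_n\ge(k+1)^{h_n}\Big/\prod_{j=1}^n(j-1)!,
$$

and apply Proposition 5.2 with $\lfloor k/(2n-1)\rfloor$ in place of $k$. A minimal $k$-sufficient set consists of constraints which are $k$-essential in the subproblem that it defines, and it contains all the $k$-essential constraints of the original problem. This gives the last assertion. $\square$

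**Corollary 5.2.** Consider a finite family of convex sets in $\mathbb R^n$. Assume that, for every subfamily with at most $2q_n^{2n}N(h_n,k)$ members, some integer point belongs to all but at most $k$ of its members. Then some integer point belongs to all but at most $k$ members of the whole family.

**Proof.** Otherwise, let $T$ be a minimal subfamily without such a point. For each $s\in T$, some integer point belongs to all the members of $T\setminus\{s\}$ outside a set $D_s$ with $|D_s|\le k$. On the other hand, $v(T\setminus D_s)=+\infty$. So every $s\in T$ is $k$-essential, and Proposition 5.1 bounds $|T|$, in contradiction with the assumption. $\square$

The integers $q_n$, and hence the constants $\beta_n$, are not explicit, because Lemma 5.1 was obtained by compactness. We also do not claim that the exponent is optimal in Corollary 5.2, since the programs of Proposition 5.2 are consistent.
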